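# Scalable Greedy Feature Selection Requires Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of $k$ out of $d$ features takes $dk$ function evaluations. For submodular objectives, deterministic algorithms obtain nearly the same guarantee with $O(d)$ evaluations. Khanna et al. showed that random subsampling achieves this cost for the larger class of weakly submodular objectives.

We prove that the randomness cannot be removed. For every submodularity ratio $\gamma<1$, every deterministic algorithm with any constant approximation factor needs $\Omega(dk)$ evaluations. Plain greedy selection is therefore optimal among deterministic algorithms, up to a constant factor. Likewise, deterministic distributed algorithms with linear total memory need $\Omega(k)$ rounds. Both bounds hold for objectives with subadditivity ratio $1$, and for nonnegative support selection with a strongly concave objective. Finally, when the submodularity ratio is the only assumption and $k$ is large, randomized algorithms on $l$ machines need $\Theta(l)$ rounds. One machine running stochastic greedy already attains this bound.

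## 1 Introduction

Feature selection is the problem

$$\mathrm{OPT}=\max_{S\subseteq[d],\ |S|\le k} f(S), \tag{1}$$

where $f(S)$ measures the quality of the best model built from the features in $S$. Each evaluation of $f$ fits a model, so the number of evaluations governs the running time.

Such objectives are seldom submodular, but they often have a submodularity ratio $\gamma$ bounded away from $0$ [4, 6]. Greedy forward selection then gives a $(1-e^{-\gamma})$-approximation with $dk$ evaluations [4].

Khanna, Elenberg, Dimakis, Negahban and Ghosh [11] studied two accelerations of greedy selection in this setting. They showed that StochasticGreedy [15] keeps the guarantee with $O(d)$ evaluations. They also analyzed DistributedGreedy [16] on a random partition, under a second assumption called the subadditivity ratio. They closed by asking which other algorithms for submodular functions extend to weakly submodular ones.

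The natural candidates are deterministic: lazy evaluation, decreasing thresholds and pruning. For submodular functions, thresholding is as fast as sampling [12, 13]. We show that once $\gamma<1$, no deterministic method improves on plain greedy by more than a constant factor. This holds even if $\gamma=0.999$ and one percent of the optimum would suffice.

The results are the following.

(1) Deterministic constant factor approximation takes $\Theta(dk)$ evaluations (Theorem 3). This is the main result. It allows queries to sets of any size, and covers every $k$ from a large constant to a small constant fraction of $d$.

(2) Deterministic distributed algorithms with linear total memory take $\Theta(k)$ rounds. A constant number of rounds requires $\Omega(k)$ random bits (Theorem 1).

(3) Without a subadditivity assumption, randomized algorithms whose machines each hold $d/l$ features take $\Theta(l)$ rounds when $k$ is large (Theorem 2).

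(4) The bounds in (1) and (2) hold for nonnegative support selection with strongly concave objectives, even if each evaluation returns the fitted coefficients (Theorem 4).

All the lower bounds are unconditional statements about oracle access.

**Related Work.** Harshaw et al. [8] showed that the factor $1-e^{-\gamma}$ cannot be improved with polynomially many evaluations. For submodular functions, Badanidiyuru and Vondrák [1] gave a deterministic $(1-1/e-\delta)$-approximation with nearly linearly many evaluations. Kuhnle [12] and Li et al. [13] made the count linear, and Peng and Rubinstein [19] proved a nearly linear lower bound. Barbosa et al. [3] and Mirrokni and Zadimoghaddam [14] obtained constant factors in two distributed rounds.

The closest lower bound we know is Theorem 18 of [21]. For $k=\lfloor d^{2/3}\rfloor$, it shows that deterministic submodular maximization with the *exact* factor $1-1/e$ needs $\Omega(d^{4/3})$ evaluations. Its adversary, like ours, works in batches of $\Theta(d)$ queries. That hardness disappears if the factor is lowered by any constant. We know of no earlier superlinear bound for factors below the greedy guarantee.

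Elenberg et al. [5] used a minimum of two modular functions to rule out one-pass streaming for weakly submodular objectives in worst-case order. They left multiple passes open. Qian and Singer [20] used the same function to show that adaptive sampling fails. The instance in Theorem 2 is a smoothed version with many blocks, modeled on Nemirovski's parallel lower bound [17].

Several of our tools are borrowed. Resisting oracles with increasing offsets come from Nemirovski and Yudin [18], and local smoothing of such instances appears in Guzmán and Nemirovski [7]. Jordan et al. [10] separate deterministic from randomized nonconvex optimization by fixing the answers first and building the function around the queries. Merging nearby subcubes is a device from bootstrap percolation [2]. The main new ingredient is the multiscale interpolation in Lemma 5.

## 2 Background

*Notation:* We write $[d]=\{1,\dots,d\}$, $f(S\mid U)=f(U\cup S)-f(U)$ and $t_+=\max(t,0)$. The indicator vector of $S$ is $\mathbf 1_S$. The nonnegative orthant is $\Omega=[0,\infty)^d$. Unmarked norms are Euclidean.

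**Definition 1 (Weak submodularity [4]).** A monotone set function with $f(\emptyset)=0$ is *$\gamma$-weakly submodular* if, for all disjoint $S,U\subseteq[d]$,
$$\sum_{j\in S}f(\{j\}\mid U)\ \ge\ \gamma\, f(S\mid U).$$

We require this at all sizes, which only strengthens the lower bounds.

**Definition 2 (Subadditivity ratio [11]).** The ratio $\nu_k$ is the minimum of $(f(A)+f(B))/f(A\cup B)$ over disjoint $A,B$ with $|A\cup B|=k$.

### 2.1 Greedy Selection

An algorithm is an *$\alpha$-approximation* on a class of functions if, for each function in the class, it returns at most $k$ features with expected value at least $\alpha\cdot\mathrm{OPT}$.

A *sequential* algorithm adaptively queries $f$ on arbitrary sets. Greedy repeatedly adds the feature of largest gain and makes at most $dk$ queries. StochasticGreedy examines only $\lceil (d/k)\ln(1/\delta)\rceil$ random candidates at each step. It is a $(1-e^{-\gamma}-\delta)$-approximation on $\gamma$-weakly submodular functions [11, Theorem 2].

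A *distributed* algorithm works in rounds. In each round a coordinator assigns a set of features to each machine. Each machine evaluates $f$ on all subsets of its features and reports the results. After the last round the coordinator names the output. Computation and communication are free, and assignments may overlap and change between rounds.

The *capacity* is the largest number of features on one machine. The *replication* is at most $\rho\ge1$ if the sizes of the assigned sets sum to at most $\rho d$ in every round.

In the adversary arguments we stop an algorithm when its budget runs out, and let it act arbitrarily on impossible answers. Neither convention matters in the end, because the answers always agree with a valid instance.

### 2.2 Regular Functions

The hard instances come from smooth functions on $\Omega$. Fix $\alpha,\gamma\in(0,1)$ and put
$$\varepsilon=\frac{\alpha}{10},\qquad \theta=\frac{(1-\gamma)\varepsilon}{3},\qquad \Delta=\frac7\theta,\qquad \sigma=\frac\varepsilon6 .$$
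Theorem 2 uses a smaller $\varepsilon$, with the other parameters changed accordingly. The lemmas hold for every $\varepsilon\in(0,1/10]$, and their proofs are in the appendix.

**Definition 3 (Regularity).** A continuously differentiable $G:\Omega\to[0,\infty)$ is *$\kappa$-regular* if:

- (R1) $G(\mathbf x)-\theta\|\mathbf x\|^2$ is concave;
- (R2) $-2\theta(1-x_j)_+\le\partial_jG(\mathbf x)\le1$ for all $j$;
- (R3) $G(\mathbf x)+\kappa x_j^2/2$ is convex in $x_j$, for all $j$.

These conditions are local. A function is $\kappa$-regular if it agrees with some $\kappa$-regular function near each point of $\Omega$. If $G$ is $\kappa$-regular, so is $a+\lambda G$ for $a\ge0$ and $\lambda\in[0,1]$.

The *cell* of a set $S$ is
$$P_S=\{\mathbf x\in\Omega:\ x_j\ge1\text{ for }j\in S,\ \ x_j=0\text{ for }j\notin S\}.$$
Sections 3 and 4 need only the point $\mathbf 1_S$. The whole cell is used in Section 5.

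A *subcube* is a nonempty family $K=[K^-,K^+]=\{S:K^-\subseteq S\subseteq K^+\}$. Define
$$\varphi_K(\mathbf x)=\sum_{j\notin K^+}x_j+\theta\sum_{j\in K^-}(1-x_j)_+^2 .$$
This function is $0$-regular and vanishes on $P_S$ for every $S\in K$. If $K\subseteq K'$, then $\varphi_{K'}\le\varphi_K$.

We combine functions with two soft minima. For $\omega>0$, let
$$a\sqcap_\omega b=\begin{cases}a,&a\le b,\\ a-\dfrac{(a-b)^2}{4\omega},&b\le a\le b+2\omega,\\ b+\omega,&a\ge b+2\omega,\end{cases}\qquad \Lambda_\omega(z_1,\dots,z_n)=-\omega\ln\Big(\frac1n\sum_{i=1}^ne^{-z_i/\omega}\Big).$$
They satisfy
$$\min(a,b)\le a\sqcap_\omega b\le\min(a,b+\omega),\qquad \min_iz_i\le\Lambda_\omega(\mathbf z)\le\min_iz_i+\omega\ln n. \tag{2}$$

**Lemma 1.** Applying $\sqcap_\omega$ or $\Lambda_\omega$ pointwise to $\kappa$-regular functions gives a $(\kappa+2/\omega)$-regular function.

The next lemma lets an adversary commit to one function at a time. Later choices cannot alter earlier answers, and the answers grow only linearly with the number of choices.

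**Lemma 2.** Let $T$ be a power of two and $H\ge0$. There is a map $\Gamma:[0,\infty)^T\to[0,\infty)$ with the following properties.

- (a) $\min_iz_i\le\Gamma(\mathbf z)\le z_1$.
- (b) If $z_i\le H$, then $\Gamma(\mathbf z)=\Gamma(z_1,\dots,z_i,0,\dots,0)\le T(H+2\Delta)$.
- (c) If $G_1,\dots,G_T$ are $\kappa$-regular, then $\Gamma(G_1,\dots,G_T)$ is $(\kappa+6/\Delta)$-regular.

Regularity gives weak submodularity after adding a small modular term.

**Lemma 3.** If $G$ is $2\theta$-regular and $G(\mathbf 0)=0$, then $S\mapsto\varepsilon|S|+G(\mathbf 1_S)$ is $\gamma$-weakly submodular.

The adversary must also keep some feasible set valuable.

**Definition 4 (Width).** A *block* is a subset of $[d]$ of size at most $\sigma d$. A function $G$ has *width at most $N$* if there is a nonempty list $\mathcal B$ of at most $N$ blocks such that
$$G(\mathbf 1_S)\ge\tfrac12\min_{B\in\mathcal B}|S\setminus B|\qquad\text{whenever }|S|\le k .$$

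By Lemma 2(a), widths add under $\Gamma$. We will also use a packing fact. Sets of size at most $\sigma d/2$ and total size $W$ fit into at most $1+2W/(\sigma d)$ blocks, with each set inside one block. To see this, start a new block whenever the current load exceeds $\sigma d/2$.

The adversary's answers will have the form
$$v_G(S)=\varepsilon|S|+G(\mathbf 1_S)+2\varepsilon k\cdot[S\ne\emptyset].$$

**Lemma 4.** Let $G$ be $(12/\Delta)$-regular, with $G(\mathbf 0)=0$ and width at most $N$, where
$$\ln(N+1)\le\varepsilon^2k/(3\Delta). \tag{3}$$

- (a) Some set $O$ of size $k$ has $G(\mathbf 1_O)\ge0.45k$.
- (b) There is a $\gamma$-weakly submodular $f$ with $\nu_k\ge1$ and $\mathrm{OPT}\ge0.45k$, such that $f(S)=v_G(S)$ whenever $G(\mathbf 1_S)\le\varepsilon k$.

In particular, if $|S|\le k$ and $G(\mathbf 1_S)\le\varepsilon k$, then
$$f(S)\le4\varepsilon k=0.4\alpha k<\alpha\cdot\mathrm{OPT}. \tag{4}$$

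## 3 Distributed Greedy

We begin with distributed algorithms, where the adversary's task is simpler. It sees all the assignments of a round before answering. It can therefore choose one function that is small on everything the machines can evaluate. Lemma 2 then joins the rounds.

**Theorem 1.** For all $\alpha,\gamma\in(0,1)$ there is $c>0$ such that the following holds for $k\le cd$. Suppose a distributed algorithm has capacity at most $cd$ and replication at most $\rho$, and uses at most $b$ random bits. If it is an $\alpha$-approximation on $\gamma$-weakly submodular functions with $\nu_k\ge1$, then its worst-case number of rounds satisfies
$$R\ \ge\ \frac{ck}{b+\ln(2\rho)}-2 .$$

*Proof.* Take $c\le\sigma/2$. We first show that a deterministic algorithm with $R+1\le ck/\ln(2\rho)$ fails.

Add a round in which one machine holds the output. Pad with empty rounds until their number $T\le2(R+1)$ is a power of two. Let $N_0=1+2\rho/\sigma$, and take $\Gamma$ from Lemma 2 with $H=\Delta\ln N_0$.

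In round $i$, pack the assigned sets into a nonempty list $\mathcal B_i$ of at most $N_0$ blocks. Put
$$G_i=\Lambda_\Delta\big(\varphi_{[\emptyset,B]}:B\in\mathcal B_i\big),\qquad G^{(i)}=\Gamma(G_1,\dots,G_i,0,\dots,0),$$
and answer all evaluations of the round by $v_{G^{(i)}}$. By Lemma 1 and (2), $G_i$ is $(2/\Delta)$-regular, vanishes at $\mathbf 0$, and has width at most $N_0$. Also $G_i\le H$ on the cell of every set evaluated in round $i$.

Let $G=\Gamma(G_1,\dots,G_T)$. By Lemma 2, $G$ is $(8/\Delta)$-regular, vanishes at $\mathbf 0$, and has width at most $TN_0$. On each cell evaluated in round $i$,
$$G=G^{(i)}\le T(H+2\Delta).$$

Both $T(H+2\Delta)$ and $\ln(TN_0+1)$ are $O(T\ln(2\rho))$, with constants depending only on $\alpha$ and $\gamma$. Since $T\ln(2\rho)\le2ck$, a small enough $c$ gives both (3) and $T(H+2\Delta)\le\varepsilon k$. The function $f$ of Lemma 4 then agrees with every answer. By (4), the output is not an $\alpha$-approximation for $f$.

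For $b>0$, run all $2^b$ seeds side by side and spend one more round choosing the best output. This is a deterministic $\alpha$-approximation with replication at most $2^b\rho$, so the first part applies. $\square$

Greedy can be run at one step per round with constant replication whenever the capacity is at least $2k$. So for $b=0$, $\rho=O(1)$ and $\alpha\le1-e^{-\gamma}$, the bound is tight.

Theorem 1 also settles the deterministic case of the multi-pass question in [5]. Consider a streaming algorithm that stores $o(d)$ features and evaluates $f$ only on stored features. One machine of capacity $cd$ simulates each pass in $O(1/c)$ rounds. Hence a deterministic algorithm needs $\Omega(k)$ passes, while Greedy uses $k$.

Randomness changes the answer. The analysis of StochasticGreedy in [11] is unchanged if candidates are drawn from all of $[d]$, so they can be drawn in advance. There are at most $d\ln(1/\delta)+k$ of them. One machine of capacity $d/l\ge2k$ can hold the current solution, the best candidate of the current step, and the next $\Omega(d/l)$ candidates. It finishes in $O(1+l\ln(1/\delta))$ rounds. We next show that additional machines do not improve on this.

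**Theorem 2.** For all $\alpha,\gamma\in(0,1)$ there is $C$ such that the following holds. Let $l\ge10/\alpha$ and $Cl^2(l+\ln M)\le k\le d/l$. Any randomized $\alpha$-approximation on $\gamma$-weakly submodular functions that uses at most $M$ machines of capacity $d/l$ needs more than $\alpha l/20$ rounds.

*Proof.* Let $T$ be the largest power of two with $T\le\alpha l/10$, and suppose the algorithm uses at most $T-1$ rounds. Add a round in which one machine holds the output.

Set $\varepsilon=\alpha/(10T)$, $p=\lfloor k/T\rfloor\ge k/(2T)$ and $H=2p/l$. Draw independent uniform $p$-subsets $O_1,\dots,O_T$ of $[d]$, and define
$$G_i(\mathbf x)=\sum_{j\in O_i}x_j,\qquad G=\Gamma(G_1,\dots,G_T),\qquad f(S)=\varepsilon|S|+G(\mathbf 1_S).$$
By Lemmas 2 and 3, $f$ is $\gamma$-weakly submodular. Lemma 2(a) gives $\mathrm{OPT}\ge f(\bigcup_iO_i)\ge p$. It also gives $G(\mathbf 1_S)\le p$ for every $S$.

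Fix the algorithm's coins. Consider an ideal run in which round $i$ is answered using $\Gamma(G_1,\dots,G_i,0,\dots,0)$ in place of $G$. In this run, every set $A$ assigned in round $i$ is independent of $O_i$. The Chernoff bound, which is valid for sampling without replacement [9], gives
$$\mathbb P\big(|A\cap O_i|>H\big)\le e^{-p/(3l)}.$$
If none of these events occurs, Lemma 2(b) shows that the real and ideal runs coincide, and that $G\le T(H+2\Delta)$ at the output. Therefore
$$\mathbb E f(\text{output})\le\varepsilon k+TH+2T\Delta+p\cdot TMe^{-p/(3l)}.$$

Each of the first two terms is at most $\alpha p/5$. The third equals $420T^2/(\alpha(1-\gamma))$. Since $T\le l$, we have $p\ge Cl(l+\ln M)/2$. So for large $C$, each of the last two terms is also at most $\alpha p/5$.

Some fixed choice of the sets $O_i$ thus gives expected value at most $0.8\alpha\cdot\mathrm{OPT}$. Hence at least $T>\alpha l/20$ rounds are needed. $\square$

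Consequently, an additional hypothesis, such as the subadditivity ratio of [11], is necessary for every algorithm with $o(l)$ rounds.

## 4 Stochastic Greedy

We now show that StochasticGreedy has no deterministic counterpart. The adversary must answer each query before seeing the next. It can use only $O(k)$ functions in Lemma 2, so each function must absorb $\Omega(d)$ adaptive queries.

The adversary does this by assuming that the next function will be exactly zero on all these queries. The following lemma shows that it can always make this true afterwards.

**Lemma 5.** Let $k\le\sigma\theta d/8$ and $q=\lfloor\sigma\theta d/(512\Delta)\rfloor$. For any sets $S_1,\dots,S_q\subseteq[d]$, there is a $(6/\Delta)$-regular function of width at most $7k^3$ that vanishes on every cell $P_{S_i}$.

A first attempt at Lemma 5 is the distance to the nearest query. This function has corners wherever two queries tie. Smoothing a minimum over $q$ terms changes it by an amount of order $\log q$, and destroys the exact zeros.

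We instead merge nearby queries into subcubes at a growing sequence of scales. The function at each scale lies below the corners of the previous one and hides them. Subcubes that would grow too large are set aside. Few are set aside at each scale, so smoothing over them is cheap.

**Theorem 3.** For all $\alpha,\gamma\in(0,1)$ there is $c>0$ such that the following holds for $1/c\le k\le cd$. Every deterministic $\alpha$-approximation on $\gamma$-weakly submodular functions makes at least $c\,dk$ evaluations in the worst case. This remains true for functions with $\nu_k\ge1$.

*Proof.* Let $q$ be as in Lemma 5, and let $T$ be the largest power of two with $2\Delta T\le\varepsilon k$. Choose $c$ small enough that $T$ exists, Lemma 5 applies, (3) holds with $N=7k^4$, and $qT-2\ge c\,dk$. Take $\Gamma$ from Lemma 2 with $H=0$.

Suppose an algorithm makes at most $qT-2$ queries. Make it query $\emptyset$ first and its output last, and pad to exactly $qT$ queries. Divide these into $T$ consecutive batches of size $q$.

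Assume $G_1,\dots,G_{i-1}$ have been chosen. Answer the queries of batch $i$ by $v_{G^{(i)}}$, where
$$G^{(i)}=\Gamma(G_1,\dots,G_{i-1},0,\dots,0).$$
The algorithm is deterministic, so this fixes all $q$ queries of the batch. Let $G_i$ be the function that Lemma 5 provides for them.

Put $G=\Gamma(G_1,\dots,G_T)$. It is $(12/\Delta)$-regular and has width at most $7k^3T\le7k^4$. Since $\emptyset$ is in the first batch, $G(\mathbf 0)\le G_1(\mathbf 0)=0$.

On the cell of any query in batch $i$ we have $G_i=0$. Lemma 2(b) gives
$$G=G^{(i)}\le2\Delta T\le\varepsilon k$$
on that cell. Hence the function $f$ of Lemma 4 agrees with every answer, and the algorithm run on $f$ produces the same output. By (4), that output has value less than $\alpha\cdot\mathrm{OPT}$. $\square$

For fixed $\gamma<1$ and $\alpha<1-e^{-\gamma}$, the deterministic complexity is therefore $\Theta(dk)$, while the randomized complexity is $O(d)$. When $k$ is a small constant fraction of $d$, the separation is quadratic. At $\gamma=1$ the deterministic complexity falls to $O(d)$ [12, 13].

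## 5 Support Selection for General Functions

The hard instances can also be realized as model fitting problems. For $g:\Omega\to\mathbb R$, define
$$f(S)=\max\{g(\mathbf x):\mathbf x\in\Omega,\ \operatorname{supp}(\mathbf x)\subseteq S\}-g(\mathbf 0). \tag{5}$$
Let $\mathcal D_g(\mathbf x,\mathbf y)=g(\mathbf y)-g(\mathbf x)-\langle\nabla g(\mathbf x),\mathbf y-\mathbf x\rangle$. We call $g$ *$m$-strongly concave* if $\mathcal D_g\le-\frac m2\|\mathbf y-\mathbf x\|^2$ on $\Omega$. We call it *coordinatewise $L$-smooth* if $\mathcal D_g\ge-\frac L2\|\mathbf y-\mathbf x\|^2$ whenever $\mathbf x,\mathbf y\in\Omega$ differ in one coordinate.

These are the two quantities in the bound $\gamma\ge m/L$ of Elenberg et al. [6, Theorem 1]. For least squares with normalized columns, $m/L$ is the smallest eigenvalue of the covariance matrix.

**Lemma 6.** Let $G$ be $2\theta$-regular with $G(\mathbf 0)=0$, and let
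$$g_G(\mathbf x)=\varepsilon\sum_j(2x_j-x_j^2)+G(\mathbf x).$$
Then $g_G$ is $m$-strongly concave and coordinatewise $L$-smooth with $m/L\ge\gamma$. For every $S$, the maximizer in (5) is unique and lies in $P_S$. The resulting set function is $\gamma$-weakly submodular.

**Theorem 4.** Theorems 1 and 3 remain true for algorithms that need only work on functions of the form (5), with $g$ being $m$-strongly concave and coordinatewise $L$-smooth and $m/L\ge\gamma$. This holds even if each evaluation also returns the maximizer.

*Proof.* Repeat either adversary argument. In round or batch $i$, answer a query $S$ with the maximum and the maximizer of $g_{G^{(i)}}$ over $P_S$.

The final function $G$ equals $G^{(i)}$ on the whole of that cell. By Lemma 6, all answers are therefore correct for $g_G$. On the cell of the output we have $G\le\varepsilon k$. Since $2t-t^2\le1$, the output has value at most $2\varepsilon k=0.2\alpha k$. Lemma 4(a) gives $\mathrm{OPT}\ge g_G(\mathbf 1_O)\ge0.45k$. $\square$

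It matters that smoothness is assumed only along coordinates. If $g$ is smooth in all $k$-sparse directions, then ranking features by their individual values already gives a constant factor, as shown for the unconstrained problem in [6, Theorem 2].

## 6 Conclusion

For weakly submodular objectives, the speedup of StochasticGreedy depends on its randomness. Deterministic algorithms cannot improve on the $dk$ evaluations of plain greedy selection, or on its $k$ rounds with linear total memory, by more than a constant factor.

Three questions remain open. Our evaluation bound scales as $(1-\gamma)^3dk$, and we do not know the right dependence on $1-\gamma$. Our concave objectives are not quadratic, so the deterministic complexity of least squares selection may be smaller. Finally, we do not know how many random bits a sequential algorithm needs in order to make only $O(d)$ evaluations.

## References

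[1] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[2] J. Balogh and B. Bollobás. Bootstrap percolation on the hypercube. *Probability Theory and Related Fields*, 2006.

[3] R. Barbosa, A. Ene, H. L. Nguyen and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML, 2015.

[4] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. ICML, 2011.

[5] E. R. Elenberg, A. G. Dimakis, M. Feldman and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. NeurIPS, 2017.

[6] E. R. Elenberg, R. Khanna, A. G. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 2018. arXiv:1612.00804.

[7] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

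[8] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML, 2019.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[10] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.

[11] R. Khanna, E. R. Elenberg, A. G. Dimakis, S. Negahban and J. Ghosh. Scalable greedy feature selection via weak submodularity. AISTATS, 2017. arXiv:1703.02723.

[12] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS, 2021.

[13] W. Li, M. Feldman, E. Kazemi and A. Karbasi. Submodular maximization in clean linear time. NeurIPS, 2022.

[14] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC, 2015.

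[15] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. AAAI, 2015.

[16] B. Mirzasoleiman, A. Karbasi, R. Sarkar and A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. NeurIPS, 2013.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. ICML, 2025.

[20] S. Qian and Y. Singer. Fast parallel algorithms for statistical subset selection problems. NeurIPS, 2019.

[21] Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

## A Proofs

For a $\kappa$-regular $G$ and points in $\Omega$, conditions (R1) and (R3) are equivalent to
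$$G(\mathbf y)\le G(\mathbf x)+\langle\nabla G(\mathbf x),\mathbf y-\mathbf x\rangle+\theta\|\mathbf y-\mathbf x\|^2, \tag{6}$$
$$G(\mathbf x+t\mathbf e_j)\ge G(\mathbf x)+t\,\partial_jG(\mathbf x)-\kappa t^2/2. \tag{7}$$
Since $2\theta\le1$, condition (R2) gives $|\partial_jG|\le1$.

### A.1 Regular Functions

*Proof of Lemma 1.* Let $\Phi$ be either soft minimum. It is concave and continuously differentiable, and its gradient is a probability vector. Moreover,
$$\Phi(\mathbf z+\mathbf u)\ge\Phi(\mathbf z)+\langle\nabla\Phi(\mathbf z),\mathbf u\rangle-\|\mathbf u\|_\infty^2/\omega. \tag{8}$$
For $\sqcap_\omega$, this holds because the second derivative along $\mathbf u$ is piecewise constant and at least $-(u_1-u_2)^2/(2\omega)$. For $\Lambda_\omega$, the second derivative is $-1/\omega$ times the variance of $\mathbf u$ under $\nabla\Phi$.

Let $G=\Phi(G_1,\dots,G_n)$, which is nonnegative by (2). Then
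$$G-\theta\|\mathbf x\|^2=\Phi\big(G_1-\theta\|\mathbf x\|^2,\dots,G_n-\theta\|\mathbf x\|^2\big).$$
This is a nondecreasing concave function of concave functions, which proves (R1). The gradient of $G$ is a convex combination of the gradients of the $G_i$, which proves (R2).

For (R3), apply (8) with $u_i=G_i(\mathbf x+t\mathbf e_j)-G_i(\mathbf x)$. We have $|u_i|\le|t|$ and $u_i\ge t\,\partial_jG_i(\mathbf x)-\kappa t^2/2$. This yields (7) for $G$ with $\kappa+2/\omega$ in place of $\kappa$. $\square$

*Proof of Lemma 2.* Put $\omega_t=(3/2)^t\Delta$, $H_0=H$ and $H_{t+1}=2H_t+\omega_t$. Then
$$H_t=2^t\Big(H+\frac\Delta2\sum_{u<t}(3/4)^u\Big)\le2^t(H+2\Delta).$$
Define maps $\Gamma_t$ of $2^t$ arguments by $\Gamma_0(z)=z$ and
$$\Gamma_{t+1}(\mathbf z,\mathbf z')=\Gamma_t(\mathbf z)\sqcap_{\omega_t}\big(\Gamma_t(\mathbf z')+H_t\big).$$
Take $\Gamma=\Gamma_t$ for $T=2^t$. Part (a) follows from (2) by induction. Part (c) follows from Lemma 1, because $\sum_t2/\omega_t=6/\Delta$.

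For (b), we show by induction that if one argument of $\Gamma_t$ is at most $H$, then $\Gamma_t\le H_t$ and the later arguments have no effect. This is clear for $t=0$. For $\Gamma_{t+1}$ there are two cases.

If the argument is in $\mathbf z$, then $\Gamma_t(\mathbf z)\le H_t\le\Gamma_t(\mathbf z')+H_t$. So $\Gamma_{t+1}(\mathbf z,\mathbf z')=\Gamma_t(\mathbf z)$, and the claim is inherited.

If the argument is in $\mathbf z'$, then $\Gamma_t(\mathbf z')$ is at most $H_t$ and ignores the later arguments. So $\Gamma_{t+1}$ ignores them too, and by (2) it is at most $2H_t+\omega_t=H_{t+1}$. $\square$

*Proof of Lemma 3.* Call the set function $f$. Fix $U$, and for $j\notin U$ put $a_j=\varepsilon+\theta+\partial_jG(\mathbf 1_U)$. By (R2), $a_j\ge\varepsilon-\theta\ge2\varepsilon/3$. Hence $2\theta\le(1-\gamma)a_j$.

Inequality (7) gives $f(\{j\}\mid U)\ge a_j-2\theta\ge\gamma a_j>0$, so $f$ is monotone. Inequality (6) gives $f(S\mid U)\le\sum_{j\in S}a_j$ for $S$ disjoint from $U$. Together these prove the claim. $\square$

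*Proof of Lemma 4.* Write $h=\varepsilon k$, and let $\mathcal B$ witness the width of $G$.

(a) For a uniform $k$-set $O$ and a block $B$,
$$\mathbb P\big(|O\cap B|\ge\lceil h\rceil\big)\le\binom{k}{\lceil h\rceil}\sigma^{\lceil h\rceil}\le(e\sigma/\varepsilon)^{\lceil h\rceil}\le2^{-h}.$$
By (3), $N<2^h$. So some $O$ meets every block of $\mathcal B$ in at most $h$ elements. For this set, $G(\mathbf 1_O)\ge(k-h)/2\ge0.45k$.

(b) For $|S|\le k$, define
$$\psi(S)=\min_{n\ge1,\ B_1,\dots,B_n\in\mathcal B}\Big[(n-1)h+\tfrac12\big|S\setminus(B_1\cup\dots\cup B_n)\big|\Big].$$
Taking $n=1$ shows that $\psi(S)\le k/2$ and $\psi(S)\le G(\mathbf 1_S)$. In particular, a minimizing tuple has $n\le1+1/(2\varepsilon)\le1/\varepsilon$. Also
$$\psi(O)\ge\min_{n\ge1}\big[(n-1)h+(k-nh)/2\big]=(k-h)/2\ge0.45k.$$

Let $E$ be the soft minimum $\Lambda_\Delta$ of the functions
$$(n-1)h+\tfrac12\varphi_{[\emptyset,\,B_1\cup\dots\cup B_n]}$$
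over all tuples with $2\le n\le2/\varepsilon$. There are at most $(N+1)^{2/\varepsilon}$ such tuples. Put $G'=G\sqcap_\Delta E$ and $f=v_{G'}$.

By Lemma 1, $G'$ is $(14/\Delta)$-regular, and $14/\Delta=2\theta$. Also $G'(\mathbf 0)=0$. The function $[S\neq\emptyset]$ is monotone submodular, so Lemma 3 shows that $f$ is $\gamma$-weakly submodular.

Since $E\ge h$, we have $G'=G$ wherever $G\le h$. This gives the required agreement with $v_G$. For $|S|\le k$, (2) gives $G'(\mathbf 1_S)\ge\psi(S)$, and therefore $\mathrm{OPT}\ge0.45k$.

Finally, let $S,S'$ be disjoint and nonempty with $|S\cup S'|\le k$. Concatenating their minimizing tuples and using (2) gives
$$G'(\mathbf 1_{S\cup S'})\le\psi(S)+\psi(S')+h+\frac{2\Delta}{\varepsilon}\ln(N+1)+\Delta.$$
By (3), the fourth term is at most $2h/3$. Since $N\ge1$, (3) also gives $\Delta\le h/3$. The right side is thus at most $G'(\mathbf 1_S)+G'(\mathbf 1_{S'})+2h$. It follows that $f(S\cup S')\le f(S)+f(S')$, so $\nu_k\ge1$. $\square$

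### A.2 Stochastic Greedy

For subcubes $K$ and $K'$, define
$$\dim K=|K^+\setminus K^-|,\qquad K\vee K'=[K^-\cap K'^-,\ K^+\cup K'^+].$$
Let $\operatorname{dist}(K,K')=|K^-\setminus K'^+|+|K'^-\setminus K^+|$, the number of coordinates that they fix to opposite values. Then
$$\dim(K\vee K')\le\dim K+\dim K'+\operatorname{dist}(K,K'), \tag{9}$$
$$\varphi_K+\varphi_{K'}\ge\theta\operatorname{dist}(K,K')\quad\text{on }\Omega. \tag{10}$$
Inequality (10) holds because $t+\theta(1-t)_+^2\ge\theta$ for $t\ge0$.

*Proof of Lemma 5.* Let $w=\sigma d/4$ and $J=\lceil\log_2k\rceil$. For $s=0,\dots,J$, put
$$\Delta_s=2^s\Delta,\qquad \lambda_s=1-2^{-s-2},\qquad \tau_s=32\cdot8^s\Delta,\qquad r_s=4\tau_s/\theta.$$
The hypotheses give $qr_0\le w$ and $2k/\theta\le w$.

**Step 1: Merging.** Let $\mathcal K_{-1}$ be the list of the $q$ subcubes $[S_i,S_i]$, each with weight $1$. Stage $s$ starts from the list $\mathcal K_{s-1}$ and an empty list $\mathcal R_s$. While two members $K,K'$ of the current list have distance at most $r_s$, remove both and proceed as follows:

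- If $\dim(K\vee K')\le w$, insert $K\vee K'$ with the sum of their weights.
- Otherwise, place $K$ and $K'$ in $\mathcal R_s$.

Call the resulting list $\mathcal K_s$. Its members have pairwise distance greater than $r_s$. Every member of $\mathcal K_{s-1}$ is contained in a member of $\mathcal K_s$ or $\mathcal R_s$. The members of these two lists have dimension at most $w$ and total weight at most $q$.

By (9) and induction, a subcube of weight $n$ in stage $s$ has dimension at most $r_s(n-1)$. So a pair placed in $\mathcal R_s$, with weights $n$ and $n'$, satisfies $r_s(n+n'-1)>w$. Since $qr_s\le8^sw$, we obtain
$$\mathcal R_0=\emptyset,\qquad |\mathcal R_s|\le2\cdot8^s. \tag{11}$$

**Step 2: The function.** Let $D_s=\min_{K\in\mathcal K_s}\varphi_K$. If $\mathcal K_s$ is empty, take $D_s=+\infty$ and use the convention $+\infty\sqcap_\omega b=b+\omega$. Starting from the constant $u_J=k$, define downwards
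$$h_s=D_s\sqcap_{\Delta_s}(\lambda_su_s)\quad(0\le s\le J),\qquad u_{s-1}=\Lambda_{\Delta_s}\big(h_s,\ (\varphi_K)_{K\in\mathcal R_s}\big)\quad(1\le s\le J).$$
We claim that $h_0$ is the required function.

By (2), all these functions are nonnegative and $h_s\le D_s$. Since $\mathcal R_0$ is empty, each $S_i$ belongs to a member of $\mathcal K_0$. Thus $D_0$, and with it $h_0$, vanishes on $P_{S_i}$.

**Step 3: Regularity.** We first show that
$$u_s\le D_s+6\cdot4^s\Delta. \tag{12}$$
For $s=J$ this holds because $k\le2^J$ and $\Delta\ge1$. For $s<J$, every member of $\mathcal K_s$ lies inside a member of $\mathcal K_{s+1}$ or $\mathcal R_{s+1}$. So the smallest argument in the definition of $u_s$ is at most $D_s$. By (2) and (11),
$$u_s\le D_s+2^{s+1}\Delta\ln(1+16\cdot8^s).$$
The logarithm is at most $3(s+1)\le3\cdot2^s$, which proves (12).

Where $D_s>\tau_s$, inequality (12) gives
$$D_s-\lambda_su_s\ge2^{-s-2}\tau_s-6\cdot4^s\Delta=2\cdot4^s\Delta\ge2\Delta_s.$$
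Hence
$$h_s=\lambda_su_s+\Delta_s\qquad\text{on }\{D_s>\tau_s\}. \tag{13}$$

Now let $K\in\mathcal K_s$. Where $\varphi_K<2\tau_s$, inequality (10) gives $\varphi_{K'}>\theta r_s-2\tau_s=2\tau_s$ for every other $K'\in\mathcal K_s$. Hence
$$h_s=\varphi_K\sqcap_{\Delta_s}(\lambda_su_s)\qquad\text{on }\{\varphi_K<2\tau_s\}. \tag{14}$$

The sets in (13) and (14) are open in $\Omega$, and they cover $\Omega$ as $K$ ranges over $\mathcal K_s$. Suppose $u_s$ is $\kappa$-regular. By Lemma 1, the right sides of (13) and (14) are $(\kappa+2/\Delta_s)$-regular. Regularity is local, so $h_s$ is $(\kappa+2/\Delta_s)$-regular as well.

Passing from $h_s$ to $u_{s-1}$ adds another $2/\Delta_s$. The constant $u_J$ is $0$-regular. So $h_0$ is regular with parameter at most
$$\sum_{s\ge0}\frac2{\Delta_s}+\sum_{s\ge1}\frac2{\Delta_s}=\frac6\Delta.$$

**Step 4: Width.** Let $\mathcal A$ consist of the members of all the lists $\mathcal K_s$ and $\mathcal R_s$ with $0\le s\le J$. We have $\prod_s\lambda_s\ge1-\sum_s2^{-s-2}\ge\frac12$. Applying the lower bounds in (2) at each stage gives
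$$h_0\ge\tfrac12\min\Big(k,\ \min_{K\in\mathcal A}\varphi_K\Big). \tag{15}$$

Call $K$ *light* if $|K^-|\le2k/\theta$. Let $|S|\le k$. If $K$ is not light, then $\varphi_K(\mathbf 1_S)\ge\theta(|K^-|-k)\ge k$. If $K$ is light, then $\varphi_K(\mathbf 1_S)\ge|S\setminus K^+|$, and $|K^+|\le2w=\sigma d/2$.

The sets $K^+$ of the light subcubes from stage $s$ have total size at most
$$qr_s+2qk/\theta\le(8^s+k)w,$$
because $r_0\ge2/\theta$. Since $J+1\le2^J<2k$, the total over all stages is at most $(10k^3+2k^2)w\le3k^3\sigma d$. These sets therefore pack into a nonempty list $\mathcal B$ of at most $1+6k^3\le7k^3$ blocks.

At $\mathbf 1_S$, every term in the minimum in (15) is at least $\min_{B\in\mathcal B}|S\setminus B|$. So $h_0$ has width at most $7k^3$. $\square$

### A.3 Support Selection

*Proof of Lemma 6.* Write $g=g_G$. By (6) and (7), we may take $m=2(\varepsilon-\theta)$ and $L=2(\varepsilon+\theta)$. Then $m/L\ge1-2\theta/\varepsilon\ge\gamma$.

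Strong concavity gives a unique maximizer in (5). By (R2), whenever $x_j<1$,
$$\partial_jg(\mathbf x)\ge2(\varepsilon-\theta)(1-x_j)>0. \tag{16}$$
So the maximizer for $S$ has $x_j\ge1$ for all $j\in S$, and it lies in $P_S$.

The set function is clearly monotone and normalized. For weak submodularity we follow the argument of [6]. Let $\mathbf x$ be the maximizer for $U$, and let $a_j=\partial_jg(\mathbf x)$. For $j\in U$ we have $x_j>0$, so $a_j=0$. For $j\notin U$ we have $a_j>0$ by (16).

Moving to $\mathbf x+(a_j/L)\mathbf e_j\in\Omega$ shows that $f(\{j\}\mid U)\ge a_j^2/(2L)$. For $S$ disjoint from $U$, strong concavity gives
$$f(S\mid U)\le\max_{\operatorname{supp}(\mathbf u)\subseteq U\cup S}\Big(\langle\nabla g(\mathbf x),\mathbf u\rangle-\frac m2\|\mathbf u\|^2\Big)=\sum_{j\in S}\frac{a_j^2}{2m}.$$
Therefore $\sum_{j\in S}f(\{j\}\mid U)\ge(m/L)\,f(S\mid U)\ge\gamma f(S\mid U)$. $\square$
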